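# Federated Optimization under Interpolation: The Role of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the dimension $d$ affects smooth convex optimization under interpolation when $m$ workers make $K$ sequential stochastic gradient queries in each of $N$ communication rounds. Let $L$ and $H_s\ge L$ be the smoothness constants of the objective and of the sample losses, let $R$ bound the initial distance to a minimizer, and put $T=mKN$. For quadratic objectives, Novoselov, Dorn, Dvinskikh and Gasnikov found the minimax rate when $d$ is large. We show that, with fresh sample gradients or under weak growth, the rate for quadratic objectives in every dimension is, up to logarithmic factors,

$$R^2\min\left\{L,\ \frac1{N^2}\min\left\{L,\frac{H_s}K,\frac{dH_s}T\right\}+\frac{H_s}T\right\}.$$

The lower bound holds for all parameters and all randomized algorithms. The upper bound holds for $N\ge2\lceil\log_2\log_2(4T)\rceil$. Thus, when $L\ge H_s/K$, linear speedup takes $\min\{m,\sqrt d\}$ rounds up to logarithmic factors.

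We also separate fresh samples from reusable samples for general convex objectives. If $N\ge2$, $d\ge mN$ and $H_s/K\le L\le H_s/(dm(KN)^{1/3})$, the ratio of the two minimax risks is $\Omega(m/(N\log^3(em)))$. For $N=2$ this is the largest possible ratio up to logarithms. The dimension-free version of this comparison is not settled here.

## 1 Introduction

When all training losses share a minimizer, $T$ stochastic gradients can give error of order $H_sR^2/T$. In federated optimization these gradients are spread over many workers. The main question is how often the workers must communicate to keep this rate, which is called linear speedup.

Novoselov, Dorn, Dvinskikh and Gasnikov [1] studied this question for three oracles: an oracle satisfying the weak growth condition, gradients of fresh sample losses, and repeated gradients of stored sample losses. They obtained the communication term $\min\{L,H_s/K\}R^2/N^2$ for quadratic objectives with the first two oracles, and for convex objectives with the third. For $L\ge H_s/K$, this term allows linear speedup only after about $m$ rounds. They left open whether reuse is stronger than fresh access for convex objectives.

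Their upper bounds hold in every dimension, but their lower bounds need a large one. For quadratics the stated requirement is $d\ge2048m(KN)^2$, which grows with the number of workers. We ask how far their upper bounds can be improved below such thresholds, and whether the oracles that they found equally powerful remain so.

### 1.1 Contributions

- *A lower bound in every dimension* (Section 3). For quadratic objectives with fresh samples, the communication term is at least $\min\{L,H_s/K,dH_s/T\}R^2/N^2$, up to a factor $O(\log^2(em))$. In particular, the rate of [1] already holds for $d\ge mN$.
- *A matching upper bound* (Section 3). For quadratics under weak growth alone, this term is attained up to logarithms once $N\ge2\lceil\log_2\log_2(4T)\rceil$. An example shows that some condition on $N$ is necessary under weak growth.
- *A separation of oracles* (Section 4). With reuse and general convex objectives, two rounds give linear speedup up to a logarithm when $H_s/L\ge dm(KN)^{1/3}$. If also $d\ge mN$ and $L\ge H_s/K$, fresh samples lose a factor of about $m/N$. The instance classes and oracles are exactly those of [1].

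**Table 1.** Bounds on the minimax risk divided by $R^2$. Constants, logarithms and the minimum with $L$ are omitted, and the pool has at least $T$ samples.

| Oracle, objective | Bound | Type and conditions | Reference |
|---|---|---|---|
| Weak growth or fresh, quadratic | $\frac{\min\{L,H_s/K\}}{N^2}+\frac{H_s}T$ | upper; lower for $d\ge2048m(KN)^2$ | [1] |
| Weak growth or fresh, quadratic | $\frac{\min\{L,H_s/K,dH_s/T\}}{N^2}+\frac{H_s}T$ | lower; upper for $N\gtrsim\log\log T$ | **Theorems 3.1, 3.2** |
| Reuse, convex | $\frac{\min\{L,H_s/K\}}{N^2}+\frac{H_s}T$ | upper; lower for large $d$ | [1] |
| Reuse, convex | $\frac{dL}{(KN)^{2/3}}+\frac{H_s}T$ | upper for $N\ge2$ | **Theorem 4.1** |
| Reuse, quadratic | $\frac{H_s}T\bigl(1+\frac{d^2}{(KN)^{2/3}}\bigr)$ | upper for $N\gtrsim\log\log T$ | **Theorem 4.3** |

### 1.2 Related work

**Intermittent communication.** The model was formalized in [4], and its complexity under bounded variance was determined up to logarithms in [3]. The weak growth condition comes from [5]. The closest work is [1]. From it we take the masking of a whole loss by a Bernoulli variable, which it credits to [2], and the reduction from masked queries to batches of exact queries.

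**Lower bounds for quadratics.** Braverman et al. [6] use the fact that adaptive queries to a Wishart matrix leave a smaller independent matrix unexplored. We use the Gaussian version of this idea. Their bound, and the recent bounds in [7, 8], count queries rather than rounds. Parallel lower bounds such as [9] use non-quadratic functions. The batched bound of [1] needs dimension of order width times depth squared, so its proof gives the federated rate for $d\gtrsim mN^2\log^2(em)$. For a tight rate we need dimension proportional to the total number of queries.

**Preconditioning and robust estimation.** Distributed methods such as [10, 11] build preconditioners from stored samples. Ours is learned from single noisy gradients. Refining it along decreasing regularization levels follows the idea of iterative row sampling [12]. Our matrix estimator starts from the median selection rule of [13, 14].

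**Importance sampling.** Sampling losses according to gradient size or smoothness is standard [15, 16], as is sensitivity sampling for coresets [17]. Here the weights are unknown, and we obtain them from a few gradient queries per sample.

## 2 Setting

We use the model of [1]. The parameters $0<L\le H_s$, $R>0$, the positive integers $m,K,N,d$ and the point $x_0\in\mathbb R^d$ are public. We write

$$T=mKN,\qquad \ell=\log(eT),\qquad N_0=2\lceil\log_2\log_2(4T)\rceil .$$

The letters $c,C$ denote positive absolute constants. For matrices, $\|\cdot\|$ is the operator norm, and $\|x\|_M^2=\langle x,Mx\rangle$.

**Definition 2.1 (Intermittent communication).** In each of $N$ rounds, each of $m$ workers makes up to $K$ queries, and then all workers exchange unrestricted messages. A query may depend measurably on a random seed, on earlier messages, and on the worker's own replies in that round. The output $\widehat x$ depends on the seed and the messages. Computation and the norms of queries are unrestricted.

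**Assumption 1 (Weak growth).** $F$ is convex and $L$-smooth, with a minimizer $x^*$ such that $\|x_0-x^*\|\le R$ and $F(x^*)=0$. A query $x$ returns $g(x,\xi)$ for a new independent $\xi$, where

$$\mathbb Eg(x,\xi)=\nabla F(x),\qquad \mathbb E\|g(x,\xi)\|^2\le2H_sF(x).$$

**Assumption 2 (Fresh sample gradients).** The jointly measurable losses $f_\xi$ are convex, nonnegative and $H_s$-smooth. They vanish at a common point $x^*$ with $\|x_0-x^*\|\le R$, and $F=\mathbb Ef_\xi$ is $L$-smooth. A query $x$ returns $\nabla f_\xi(x)$ for a new independent $\xi$.

**Assumption 3 (Sample reuse).** The losses are as in Assumption 2. A shared pool of $S$ independent samples is drawn in advance, and a query $(i,x)$ returns $\nabla f_{\xi_i}(x)$. Labels may be sent in messages. Throughout, $T\le S\le\infty$.

**Minimax risk.** Let $\mathfrak M_d^{\rm wg}$, $\mathfrak M_d^{\rm sg}$ and $\mathfrak M_d^{\rm pool}$ be the values of $\inf_{\text{algorithm}}\sup_{\text{instance}}\mathbb EF(\widehat x)$ under the three assumptions. The superscript "quad" restricts the objective to $F(x)=\frac12\|x-x^*\|_A^2$ with $0\preceq A\preceq LI$. It does not require quadratic samples.

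We use three facts from [1], valid for every $d$.

- **(F1)** Assumption 2 implies Assumption 1 with $g=\nabla f_\xi$ [1, Lemma 4.1]. Hence $\mathfrak M_d^{\rm sg,quad}\le\mathfrak M_d^{\rm wg,quad}$.
- **(F2)** Each of the risks above is at least $\frac{R^2}8\min\{L,H_s/T\}$ [1, Lemma A.4].
- **(F3)** By [1, Theorems 3.3 and 4.3],
$$\mathfrak M_d^{\rm wg,quad}\le8R^2\min\Bigl\{L,\frac{\min\{L,H_s/K\}}{N^2}+\frac{H_s}T\Bigr\},\qquad \mathfrak M_d^{\rm sg}\le288R^2\min\Bigl\{L,\frac{H_s}{KN}\Bigr\}.$$

## 3 Quadratic populations: rates in every dimension

Define

$$L_d=\min\Bigl\{L,\frac{H_s}K,\frac{dH_s}T\Bigr\},\qquad \lambda=1+\frac{\log m}{1+\log\max\{1,mN/d\}}\le\log(em).$$

**Theorem 3.1 (Lower bound with fresh samples).** *For all values of the parameters,*

$$\mathfrak M_d^{\rm sg,quad}\ge cR^2\left(\frac{L_d}{\lambda^2N^2}+\min\Bigl\{L,\frac{H_s}T\Bigr\}\right).$$

*The same bound holds for $\mathfrak M_d^{\rm wg,quad}$ and $\mathfrak M_d^{\rm sg}$.*

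**Theorem 3.2 (Upper bound under weak growth).** *If $N\ge N_0$, then in every dimension*

$$\mathfrak M_d^{\rm wg,quad}\le CR^2\min\left\{L,\ \frac1{N^2}\min\Bigl\{L,\frac{H_s}K,\frac{\ell^4dH_s}T\Bigr\}+\frac{H_s}T\right\}.$$

The upper bound is attained by choosing, from the parameters, between the method of [1] and a preconditioned accelerated method. Appendix A proves the lower bound, Appendix B analyzes the new method, and Appendix D completes the proofs.

**Corollary 3.3 (Rounds for linear speedup).** *Let $L\ge H_s/K$.*

1. *If $\mathfrak M_d^{\rm sg,quad}\le\Lambda H_sR^2/T$, then $N\ge c\min\{m/(\Lambda\lambda^2),\ \sqrt{d/(\Lambda\lambda^2)}\}$.*
2. *If $N\ge m$ or $N\ge\max\{N_0,\ell^2\sqrt d\}$, then $\mathfrak M_d^{\rm wg,quad}\le CH_sR^2/T$.*

**The lower bound.** We mask a Gaussian least-squares objective so rarely that only a small constant times $d$ queries receive a nonzero reply. The masking probability is at most of order $d/T$, which explains the smoothness $dH_s/T$. These replies arrive in $O(N\lambda)$ adaptive batches. We maintain a dual vector certifying that the residual is large on the span of all queries. Its expected squared norm grows by only a constant per batch, however the queries are divided among the batches.

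**The upper bound.** The first half of the rounds learns $A+\tau I$ up to a constant factor, with $\tau\approx dH_s/T$. The second half runs acceleration in this metric. Weak growth allows all the noise to point in one direction, so an average of the replies can have a large error in operator norm. We instead discard the noisy output directions and recover most of the lost information by symmetry. What remains is a problem of half the dimension, and we recurse.

**The condition on $N$.** For $L=H_s=R=1$, $d=2$ and $K=N=1$, the formula in Theorem 3.2 is $O(\log^4(em)/m)$. The following example shows that it fails there.

**Proposition 3.4 (One round).** *For these parameters, $\mathfrak M_2^{\rm wg,quad}\ge cm^{-3/4}$.*

## 4 Sample reuse: a polynomial separation

With a shared pool, one worker can inspect a sample and another can use it. The workers can therefore search for important samples in parallel and pass their labels to a single worker.

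**Theorem 4.1 (General convex populations with reuse).** *If $N\ge2$, then in every dimension*

$$\mathfrak M_d^{\rm pool}\le C\log(em)\,R^2\left(\frac{dL}{(KN)^{2/3}}+\frac{H_s}T\right).$$

The bound is attained by Algorithm 2 in Appendix C. Each sample is probed at $O(\log(em))$ Gaussian points of norm about $R\sqrt d$. By convexity, the replies control the gradient of the sample at any fixed point of the initial ball. About one sample in $m$ is retained, and one worker then carries out a weighted SGD pass over the whole screened set by skipping the others.

**Corollary 4.2 (Separation).** *Let $N\ge2$, $d\ge mN$ and*

$$\frac{H_s}K\le L\le\frac{H_s}{dm(KN)^{1/3}}.$$

*Then*

$$\mathfrak M_d^{\rm sg}\ge\frac{cH_sR^2}{KN^2\log^2(em)},\qquad \frac{H_sR^2}{8T}\le\mathfrak M_d^{\rm pool}\le\frac{C\log(em)H_sR^2}T .$$

*In particular, $\mathfrak M_d^{\rm sg}/\mathfrak M_d^{\rm pool}\ge cm/(N\log^3(em))$. For all parameters this ratio is at most $2304m$.*

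The range for $L$ is nonempty when $K^2\ge(dm)^3N$. One example is $N=2$, $d=2m$, $K=4m^3$, $L=H_s/K$. Up to logarithms, $m$ workers then gain nothing over one worker with fresh samples, and gain the full factor $m$ with reuse.

For quadratic populations, preconditioning removes the need for a large ratio $H_s/L$.

**Theorem 4.3 (Quadratic populations with reuse).** *If $N\ge N_0$, then in every dimension*

$$\mathfrak M_d^{\rm pool,quad}\le C\log(em)\,\frac{H_sR^2}T\left(1+\frac{\ell^4d^2}{(KN)^{2/3}}\right).$$

Thus, if $KN\ge\ell^6d^3$, then $O(\log\log T)$ rounds give linear speedup up to the factor $\log(em)$. When $L\ge H_s/K$, fresh samples need $\min\{m,\sqrt d\}$ rounds up to logarithms.

## 5 Discussion and future work

For quadratics with fresh samples, the dimension enters the rate only through the effective smoothness $dH_s/T$, provided $N\ge N_0$. The bound of [1] cannot be improved beyond logarithms for $d\ge mN$, and Theorems 3.1 and 3.2 determine the improvement below this threshold. In moderate dimension, reuse also lets workers select samples for each other, which gives a gain that fresh access cannot match.

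**The dimension-free gap.** Corollary 4.2 shows that the two risks compared in [1] can differ polynomially. It needs $H_s/L$ to exceed the dimension, so it does not determine $\sup_d\mathfrak M_d^{\rm sg}$. We also do not know whether the first term in Theorem 4.1 is sharp.

**Few rounds and short messages.** We do not determine the quadratic rate for $N<N_0$. Our preconditioner is a $d\times d$ matrix, which the model permits in messages. It would be useful to know whether the same rate is possible with $O(d)$ numbers per message.

## A Lower bounds

**Conventions.** We take $x_0=0$ and write $P_V$ for the orthogonal projection onto $V$. A Gaussian matrix has independent standard normal entries. For an $a\times a'$ Gaussian matrix $G$ we use the inverse Wishart mean and the norm bound from [18]:

$$\mathbb E(G^\top G)^{-1}=\frac I{a-a'-1}\quad(a\ge a'+2),\qquad \mathbb P\bigl(\|G\|>\sqrt a+\sqrt{a'}+t\bigr)\le e^{-t^2/2}.\tag{A.1}$$

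### A.1 Batches of exact gradients

**Lemma A.1 (Depth bound).** *Let $d\ge32$, let $1\le s\le d/4$ be an integer, and let $L'>0$. There are a random convex quadratic $F$ on $\mathbb R^d$ and an event $\mathcal G$, neither depending on the algorithm, with the following properties.*

1. *On $\mathcal G$, the function $F$ is $L'$-smooth and attains its minimum value $0$ at a point of norm at most $R$.*
2. *Suppose a randomized algorithm queries $\nabla F$ in at most $s$ adaptive batches, at no more than $d/4$ points in total. With probability at least $1/2$, the event $\mathcal G$ holds and $F\ge L'R^2/(108864s^2)$ on the span of the queries.*

*Proof.* Put $h=\lceil d/(8s)\rceil$ and $n=d-h-1$. Let $W$ be an $n\times d$ Gaussian matrix, fix a unit vector $b\in\mathbb R^n$, and set

$$F(x)=\frac{L'}{18d}\|Wx-\beta b\|^2,\qquad \beta^2=\frac{R^2d}{48s}.$$

Let $\mathcal G$ be the event that $W$ has rank $n$, $\|W\|^2\le9d$ and $b^\top(WW^\top)^{-1}b\le48s/d$. Part 1 holds with the minimizer $\beta W^\top(WW^\top)^{-1}b$. By (A.1), the mean of $b^\top(WW^\top)^{-1}b$ is $1/h\le8s/d$. Hence

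$$\mathbb P(\mathcal G^c)\le\tfrac16+e^{-d/2}\le\tfrac13 .$$

We also record that

$$n-k-2\ge5d/8-4\ge d/2\qquad\text{for }k\le d/4.\tag{A.2}$$

*Step 1: the unexplored block.* Fix the seed. Let $V_j$ be the span of the first $j$ batches, $k_j=\dim V_j$, and $U_j=\operatorname{span}\{b\}+WV_j$. After batch $j$, reveal $W$ on $V_j$ and $W^\top$ on $U_j$, and let $\mathcal F_j$ contain everything revealed so far. This determines the replies, because $Wx-\beta b\in U_j$ for $x\in V_j$.

We claim that $\dim U_j=k_j+1$ almost surely. We also claim that, given $\mathcal F_j$, the block of $W$ from $V_j^\perp$ to $U_j^\perp$ is Gaussian in $\mathcal F_j$-measurable orthonormal bases. Both claims hold for $j=0$.

The next batch is $\mathcal F_j$-measurable. If $V_{j+1}=V_j$, nothing changes. Otherwise, let the columns of $Q$ be an orthonormal basis of $V_{j+1}\cap V_j^\perp$. The block splits into the conditionally independent Gaussian blocks

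$$B=P_{U_j^\perp}WQ,\qquad B'=P_{U_j^\perp}WP_{V_{j+1}^\perp}.$$

By (A.2), $B$ has full column rank almost surely, and $U_{j+1}=U_j\oplus\operatorname{range}B$. The newly revealed data are $B$ and $P_{\operatorname{range}B}B'$. Given these, the remaining block $P_{U_{j+1}^\perp}B'$ is Gaussian by rotation invariance. This proves the claims.

*Step 2: a dual certificate.* We construct $\mathcal F_j$-measurable vectors $y_j\in U_j$ such that

$$\langle y_j,b\rangle=1,\qquad r_j:=W^\top y_j\perp V_j .$$

Start with $y_0=b$ and put

$$y_{j+1}=y_j+z,\qquad z=-B(B^\top B)^{-1}Q^\top r_j,$$

with $z=0$ if $V_{j+1}=V_j$. Since $z\perp U_j$, it is orthogonal to $b$, to $y_j$ and to $WV_j$. Also $Q^\top W^\top z=B^\top z=-Q^\top r_j$. Both requirements are therefore preserved, and

$$\|y_{j+1}\|^2=\|y_j\|^2+\|z\|^2,\qquad r_{j+1}=r_j-QQ^\top r_j+B'^\top z .$$

*Step 3: growth of the certificate.* The block $B$ has $n-k_j-1$ rows and $k_{j+1}-k_j$ columns. By (A.1),

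$$\mathbb E[\|z\|^2\mid\mathcal F_j]=\frac{\|Q^\top r_j\|^2}{n-k_{j+1}-2}.\tag{A.3}$$

Given $\mathcal F_j$ and $B$, the vector $B'^\top z$ is centered Gaussian on $V_{j+1}^\perp$ with covariance $\|z\|^2I$. Thus

$$\mathbb E[\|r_{j+1}\|^2\mid\mathcal F_j]=\|r_j\|^2+\Bigl(\frac{d-k_{j+1}}{n-k_{j+1}-2}-1\Bigr)\|Q^\top r_j\|^2\le\Bigl(1+\frac{2(h+3)}d\Bigr)\|r_j\|^2 .$$

We have $\mathbb E\|r_0\|^2=d$ and $2s(h+3)/d\le\frac14+8s/d\le\frac94$. Hence $\mathbb E\|r_j\|^2\le e^{9/4}d\le10d$ for $j\le s$. By (A.2) and (A.3),

$$\mathbb E\|y_s\|^2\le1+20s\le21s .$$

So $\|y_s\|^2\le126s$ with probability at least $5/6$. For $x\in V_s$ we have $\langle y_s,Wx-\beta b\rangle=-\beta$, and on this event

$$F(x)\ge\frac{L'}{18d}\cdot\frac{\beta^2}{126s}=\frac{L'R^2}{108864s^2}.$$

Intersecting with $\mathcal G$ proves Part 2. ∎

### A.2 Masking

**Proposition A.2 (Communication term).** *If $d\ge32$, then $\mathfrak M_d^{\rm sg,quad}\ge cL_dR^2/(\lambda N)^2$.*

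*Proof.* Put

$$p=\min\Bigl\{\frac L{H_s},\frac1K,\frac d{32T}\Bigr\},\qquad L'=pH_s\ge\frac{L_d}{32},\qquad s=\min\{\lfloor12N\lambda\rfloor,\lfloor d/4\rfloor\}.$$

Draw $F$ from Lemma A.1 and let $f_\xi=\xi F/p$ with $\xi\sim\operatorname{Bernoulli}(p)$. On $\mathcal G$ this is a quadratic instance of Assumption 2.

Draw the coins of all $T$ query slots in advance, and call a slot active if its coin is one. Let $Z_{w,t}$ count the active slots of worker $w$ in round $t$. Put $Z=\sum_{w,t}Z_{w,t}$ and $\Delta=\sum_t\max_wZ_{w,t}$. Then $\Delta\le Z$ and $\mathbb EZ\le d/32$.

Let $u=\max\{1,mN/d\}$ and $\theta=1+\log u$. Since $Kp\le1/u$, Jensen's inequality and the binomial moment generating function give

$$\mathbb E\max_wZ_{w,t}\le\frac{\log m+(e^\theta-1)Kp}\theta\le\frac{\log m+e}\theta\le e\lambda .$$

By Markov's inequality, with probability at least $1/2$ both $Z\le d/8$ and $\Delta\le4eN\lambda$ hold.

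Fix such coins. Inactive queries return zero. Within a round, place the $j$-th active query of every worker in one batch; it depends only on earlier batches. Append the output as a last batch. This reproduces the run with at most $Z+1\le d/4$ exact queries in at most $\Delta+1\le s$ batches.

The coins are independent of $W$, so Lemma A.1 gives

$$\mathbb E[F(\widehat x)\mathbf 1_{\mathcal G}]\ge\frac14\cdot\frac{L'R^2}{108864s^2}.$$

Some fixed instance in $\mathcal G$ has at least this risk. ∎

### A.3 One round under weak growth

*Proof of Proposition 3.4.* Let $\varepsilon\in(0,\frac12]$. Draw $a,b$ uniformly from $[-\frac14,\frac14]$ and $\theta$ uniformly from $\{\pm1\}$, all independently. For $x=(x_1,x_2)$ put

$$F_\theta(x)=\tfrac14(x_1-a)^2+\tfrac\varepsilon2(x_2-b-\theta/4)^2,\qquad \sigma(x)^2=\min\{F_1(x),F_{-1}(x)\}.$$

The oracle returns $\nabla F_\theta(x)+\sigma(x)\zeta e_2$, where $\zeta$ is standard normal. Since $\|\nabla F_\theta\|^2\le F_\theta$ and $\sigma^2\le F_\theta$, Assumption 1 holds.

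Given the seed, the $m$ queries are fixed. Given also $a$ and $b$, the two reply laws at $x$ have Hellinger affinity $\exp(-\varepsilon^2/(32\sigma(x)^2))$. One minus this affinity is at most $(\varepsilon^2/\sigma(x)^2)^{8/9}$. Moreover,

$$\sigma(x)^2\ge\tfrac12\sqrt\varepsilon\,|x_1-a|\,\min_\theta|x_2-b-\theta/4| .$$

The last two factors are independent, and their moments of order $-8/9$ are bounded uniformly in $x$. Affinities multiply over independent replies, so the affinity $\rho$ of the two transcript laws satisfies $\mathbb E(1-\rho)\le Cm\varepsilon^{4/3}$.

Their total variation distance is at most $\sqrt{2(1-\rho)}$. Its mean is therefore at most $1/2$ when $\varepsilon=cm^{-3/4}$ with $c$ small. Since $F_1+F_{-1}\ge\varepsilon/16$ everywhere, the average risk is at least $\varepsilon/64$. ∎

## B Upper bound with fresh samples

Throughout this appendix, Assumption 1 holds with $F(x)=\frac12\|x-x^*\|_A^2$.

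### B.1 Estimating a symmetric matrix

We use the following consequence of the matrix Chernoff bound [19, Theorem 1.1]. If $0\preceq P_l\preceq I$ are independent $d\times d$ matrices with $\sum_l\mathbb EP_l\preceq\mu I$, then

$$\mathbb P\Bigl(\Bigl\|\sum_lP_l\Bigr\|\ge t\Bigr)\le d\,e^{(e-1)\mu-t}.\tag{B.1}$$

**Lemma B.1 (Symmetric estimation).** *Let $B$ be a symmetric $d\times d$ matrix. Let $X$ be a random matrix with $\mathbb E[(X-B)^\top(X-B)]\preceq\delta^2I$, where $\delta>0$ is known. Put $k_0=\lfloor\log_2d\rfloor+1$. From $k_0r$ independent copies of $X$ one can compute a symmetric $\widehat B$ such that*

$$\mathbb P\bigl(\|\widehat B-B\|>36\delta\sqrt{k_0}\bigr)\le2dk_0e^{-r/32}.$$

*Proof.* The estimator has $k_0$ stages, each using $r$ new copies. It builds nested orthogonal projections $I=\Pi_0\succeq\Pi_1\succeq\cdots$.

*One stage.* Condition on the earlier stages, and let the current projection $\Pi$ have rank $k$. Put $E_l=\Pi(X_l-B)\Pi$. The differences $E_l-E_{l'}$ are observable. Choose the first index $l_0$ for which

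$$\mathcal L=\{l:\|E_l-E_{l_0}\|_F^2\le32\delta^2k\}$$

has at least $3r/4$ elements. If there is none, stop and output zero. Otherwise form

$$G=\frac1r\sum_{l\in\mathcal L}(E_l-E_{l_0})(E_l-E_{l_0})^\top ,$$

and let the next projection $\Pi'$ project onto the eigenvectors of $G$ with eigenvalues above $64\delta^2$. Since $\operatorname{tr}G\le32\delta^2k$, its rank is at most $k/2$.

*Two likely events.* We have $\mathbb EE_l^\top E_l\preceq\delta^2\Pi$. By Markov's inequality, $\|E_l\|_F^2\le8\delta^2k$ with probability at least $7/8$. By Hoeffding's inequality, at least $3r/4$ copies satisfy this except with probability $e^{-r/32}$. In that case $l_0$ exists.

Let $P_l$ project onto the eigenvectors of $E_l^\top E_l$ with eigenvalues above $16\delta^2$. Then $\|E_l(I-P_l)\|\le4\delta$ and $\mathbb EP_l\preceq I/16$. By (B.1), $\frac1r\sum_lP_l\preceq I/4$ except with probability $de^{-r/8}$.

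*Accuracy of the stage.* Suppose both events hold. Let $u$ be a unit vector in the range of $\Pi-\Pi'$, and put $a=E_{l_0}^\top u$. For every $l$,

$$\|(I-P_l)a\|\le4\delta+\|(E_l-E_{l_0})^\top u\|.$$

Squaring and summing over $\mathcal L$ gives

$$\Bigl(\frac34-\frac14\Bigr)\|a\|^2\le\frac1r\sum_{l\in\mathcal L}\|(I-P_l)a\|^2\le32\delta^2+2u^\top Gu\le160\delta^2 .$$

Hence $\|a\|\le18\delta$, that is,

$$\|(\Pi-\Pi')(X_{l_0}-B)\Pi\|\le18\delta.\tag{B.2}$$

*Assembly.* The ranks halve, so $\Pi_{k_0}=0$. Write $\operatorname{sym}Y=(Y+Y^\top)/2$. Symmetry of $B$ gives

$$\Pi_iB\Pi_i-\Pi_{i+1}B\Pi_{i+1}=\operatorname{sym}\bigl[(\Pi_i-\Pi_{i+1})B(\Pi_i+\Pi_{i+1})\bigr],$$

and these terms sum to $B$ over $0\le i<k_0$. Define $\widehat B$ as the sum of the right-hand sides with $B$ replaced by the copy selected at stage $i$.

By (B.2), each error term has norm at most $36\delta$ before symmetrization. Their ranges are mutually orthogonal, so their sum has norm at most $36\delta\sqrt{k_0}$. A union bound over the stages completes the proof. ∎

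### B.2 Learning a preconditioner

**Proposition B.2 (Preconditioner and warm start).** *Let $N\ge N_0$. There is a number $0<\tau\le\min\{L,C\ell^4dH_s/T\}$, determined by the public parameters, with the following property. In $\lfloor N/2\rfloor$ rounds one can compute $M\succeq\tau I$ and a point $z$ with $\|z-x_0\|\le R$ such that, with probability at least $1-T^{-2}$,*

$$A\preceq M,\qquad\|z-x^*\|_M^2\le32\tau R^2.\tag{B.3}$$

*Proof.* Let $k_0$ be as in Lemma B.1, and put

$$J=N_0/2,\qquad r=\lceil96\log T\rceil,\qquad n=\Bigl\lfloor\frac T{12Jdk_0r}\Bigr\rfloor .$$

If $n\ge1$, put $\tau_*=2\cdot2304^2k_0H_s/n$. Then $d\le T$, so $J$, $k_0$ and $r$ are $O(\ell)$, and

$$L/T\le\tau_*\le C\ell^4dH_s/T .$$

If $n=0$, then $T\le C\ell^3d$. Thus, if $n=0$ or $\tau_*>L$, we have $L\le C\ell^4dH_s/T$, and we return $(\tau,M,z)=(L,2LI,x_0)$. Otherwise we run the following procedure.

> **Algorithm 1 (Refinement of the metric).** Start from $(\tau,M,z)=(L,2LI,x_0)$ and perform $J$ phases. In each phase put
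> $$D^2=32\tau R^2,\qquad\delta^2=\frac{2H_s}{\tau n},\qquad\eta=36\delta\sqrt{k_0}=\frac1{64}\sqrt{\tau_*/\tau}.$$
> 1. Form $k_0r$ independent matrices. Column $i$ of each is the average of $n$ independent copies of
> $$\frac1{2D}M^{-1/2}\bigl[g(z+DM^{-1/2}e_i,\xi)-g(z-DM^{-1/2}e_i,\xi')\bigr].$$
> Apply Lemma B.1 and set $\widehat A=M^{1/2}\widehat BM^{1/2}$.
> 2. Form $r$ independent averages of $n$ replies at $z$. Let $\widehat g$ be the first that is within $M^{-1}$-distance $2\sqrt8\,\delta D$ of at least $3r/4$ of them.
> 3. Set $\tau'=64\eta\tau=\sqrt{\tau_*\tau}$ and $M'=2(\widehat A+\tau'I)$.
> 4. Let $z'$ be the point closest to $x_0$ that satisfies
> $$\|z'-x_0\|\le R,\qquad\|z'-z\|_M\le D,\qquad\|\widehat g-\widehat A(z-z')\|_{M^{-1}}\le2\eta D.$$
> 5. Replace $(\tau,M,z)$ by $(\tau',M',z')$.

The values of $\tau$ are deterministic and lie in $[\tau_*,L]$, so $\eta\le1/64$. The last value is

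$$\tau_J=\tau_*(L/\tau_*)^{2^{-J}}\le\tau_*T^{1/\log_2(4T)}\le2\tau_* .$$

If step 2 or step 4 is impossible, or if $M'\succeq\tau'I$ fails, we stop and return $(\tau_J,\tau_JI,x_0)$.

A phase makes at most $3dk_0rn\le T/(4J)$ queries, all known at its start. They fit into $\lfloor N/(2J)\rfloor\ge N/(4J)$ rounds, so all phases fit into $\lfloor N/2\rfloor$ rounds.

*The invariant.* We show that each phase preserves, with high probability,

$$A+\tau I\preceq M\preceq4(A+\tau I),\qquad\|z-x_0\|\le R,\qquad\|z-x^*\|_A^2\le4\tau R^2.\tag{B.4}$$

This holds initially. It implies $\|z-x^*\|_M^2\le4(4\tau R^2+4\tau R^2)=D^2$, and hence (B.3).

*Estimation errors.* Assume (B.4). Every query in step 1 is within $M$-distance $2D$ of $x^*$, so $F\le2D^2$ there and $\mathbb E\|M^{-1/2}g\|^2\le4H_sD^2/\tau$. The columns of each matrix $X$ are therefore independent, unbiased for the columns of $B=M^{-1/2}AM^{-1/2}$, and have mean squared error at most $\delta^2$. Thus $\mathbb E[(X-B)^\top(X-B)]$ is diagonal with entries at most $\delta^2$, and Lemma B.1 applies.

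Each average in step 2 has mean squared $M^{-1}$-error at most $\delta^2D^2$. Except with probability $e^{-r/32}$, at least $3r/4$ of them have error at most $\sqrt8\,\delta D$. Then $\widehat g$ exists, and its neighborhood contains one of these averages, so its error is at most $3\sqrt8\,\delta D\le\eta D$.

Consequently, except with probability $3dk_0e^{-r/32}$,

$$\|M^{-1/2}(\widehat A-A)M^{-1/2}\|\le\eta,\qquad\|\widehat g-A(z-x^*)\|_{M^{-1}}\le\eta D.\tag{B.5}$$

*The new metric.* By (B.4) and (B.5),

$$\pm(\widehat A-A)\preceq4\eta(A+\tau I)\preceq\tfrac1{16}(A+\tau'I).$$

Hence $M'$ satisfies the first part of (B.4) with $\tau'$.

*The new point.* By (B.5), $x^*$ is feasible in step 4. For any feasible $z'$,

$$A(z'-x^*)=[A(z-x^*)-\widehat g]+[\widehat g-\widehat A(z-z')]+(\widehat A-A)(z-z')$$

has $M^{-1}$-norm at most $4\eta D$. Also $\|z'-x^*\|_M\le2D$. Therefore

$$\|z'-x^*\|_A^2\le8\eta D^2=4\tau'R^2,$$

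and (B.4) is preserved. The total failure probability is at most $3Jdk_0e^{-r/32}\le T\cdot T^{-3}$. ∎

### B.3 Acceleration in the learned metric

**Proposition B.3 (Preconditioned acceleration).** *If $N\ge N_0$ and $\tau$ is as in Proposition B.2, then*

$$\mathfrak M_d^{\rm wg,quad}\le CR^2\Bigl(\frac\tau{N^2}+\frac{H_s}T\Bigr).$$

*Proof.* The potential argument is the one in [1, Theorem B.6], in the $M$-norm. Compute $(M,z)$ and put

$$q=\lceil N/2\rceil,\quad\nu=\frac{2H_s}{\tau mK},\quad\alpha=\min\Bigl\{\frac12,\frac1{\nu q}\Bigr\},\quad a_t=\alpha t,\quad w_t=\frac{\alpha t(t+1)}2 .$$

Start from $u_0=v_0=z$. For $t=1,\dots,q$, set

$$y_t=\frac{w_{t-1}u_{t-1}+a_tv_{t-1}}{w_t},\qquad v_t=v_{t-1}-a_tM^{-1}\bar g_t,\qquad u_t=\frac{w_{t-1}u_{t-1}+a_tv_t}{w_t},$$

where $\bar g_t$ averages the $mK$ replies obtained at $y_t$ in one round. Output $u_q$ if $\|u_q-x_0\|\le R\sqrt T$, and $x_0$ otherwise.

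Condition on a pair $(M,z)$ satisfying (B.3). Write $\|\cdot\|_*$ for the $M^{-1}$-norm and $\mathbb E_t$ for the expectation given the history before $\bar g_t$. Then $F$ is $1$-smooth in the $M$-norm, and $\mathbb E_t\|\bar g_t-\nabla F(y_t)\|_*^2\le\nu F(y_t)$. Since $u_t=y_t-(a_t^2/w_t)M^{-1}\bar g_t$ and $a_t^2\le w_t$,

$$w_t\mathbb E_tF(u_t)\le w_tF(y_t)-a_t^2\|\nabla F(y_t)\|_*^2+\tfrac12a_t^2\mathbb E_t\|\bar g_t\|_*^2 .$$

The update of $v_t$ gives

$$\tfrac12\mathbb E_t\|v_t-x^*\|_M^2=\tfrac12\|v_{t-1}-x^*\|_M^2-a_t\langle\nabla F(y_t),v_{t-1}-x^*\rangle+\tfrac12a_t^2\mathbb E_t\|\bar g_t\|_*^2 .$$

We have $a_t(v_{t-1}-x^*)=w_{t-1}(y_t-u_{t-1})+a_t(y_t-x^*)$. Convexity and the identity $\langle\nabla F(y),y-x^*\rangle=2F(y)$ then give

$$a_t\langle\nabla F(y_t),v_{t-1}-x^*\rangle\ge w_{t-1}\bigl(F(y_t)-F(u_{t-1})\bigr)+2a_tF(y_t).$$

Hence the potential $\Phi_t=w_tF(u_t)+\frac12\|v_t-x^*\|_M^2$ satisfies

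$$\mathbb E_t\Phi_t\le\Phi_{t-1}-a_t(1-a_t\nu)F(y_t)\le\Phi_{t-1}.$$

Since $\Phi_0\le16\tau R^2$,

$$\mathbb EF(u_q)\le32\tau R^2\Bigl(\frac2{q^2}+\frac\nu q\Bigr)\le\frac{256\tau R^2}{N^2}+\frac{128H_sR^2}T .$$

The potential also gives $\mathbb E\|v_t-x^*\|^2\le32R^2$. As $u_q$ is a convex combination of the $v_t$, we get $\mathbb E\|u_q-x_0\|^2\le66R^2$. So $u_q$ is replaced by $x_0$ with probability at most $66/T$, which adds at most $33LR^2/T$ to the risk.

Finally, $F(\widehat x)\le2LR^2T$ always. The failure of (B.3) therefore adds at most $2LR^2/T$. ∎

## C Upper bound with sample reuse

Let Assumption 3 hold with a general convex $F$. Take $x_0=0$ and $\mathcal C=\{x:\|x\|\le R\}$.

### C.1 Scoring a sample

**Lemma C.1 (First moment).** *For every $x$, $\ \mathbb E\|\nabla f_\xi(x)\|\le2\sqrt{\pi dLF(x)}$.*

*Proof.* Let $\zeta$ be a standard Gaussian vector and $t>0$. Convexity and nonnegativity give $f_\xi(x+t\zeta)\ge t\langle\nabla f_\xi(x),\zeta\rangle_+$. Taking expectations and using the smoothness of $F$,

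$$\frac t{\sqrt{2\pi}}\,\mathbb E\|\nabla f_\xi(x)\|\le\mathbb EF(x+t\zeta)\le F(x)+\frac{Ldt^2}2 .$$

Divide by $t$ and take the infimum over $t$. ∎

Let $k=\lceil32\log(em)\rceil$ and $\sigma_0=28dLR^2$. For a sample $\xi$, draw independent probes $w_1,\dots,w_k\sim\mathcal N(0,16R^2I)$. Define its score and its retention probability by

$$\sigma=\frac1k\sum_{j=1}^k\Bigl(\langle\nabla f_\xi(w_j),w_j\rangle+R\|\nabla f_\xi(w_j)\|\Bigr),\qquad p=\min\Bigl\{1,\frac{1+\sigma/\sigma_0}m\Bigr\}.$$

Draw $\chi\sim\operatorname{Bernoulli}(p)$ and put $G(x)=\chi\nabla f_\xi(x)/p$.

**Lemma C.2 (Screened gradients).** *We have $p\ge1/m$ and $\mathbb Ep\le2/m$. For every fixed $x\in\mathcal C$,*

$$\mathbb EG(x)=\nabla F(x),\qquad\mathbb E\|G(x)\|^2\le4H_sF(x)+\Gamma\sqrt{F(x)},\qquad\Gamma=800m(dL)^{3/2}R .$$

*Proof.* For $x\in\mathcal C$ and any $w$, monotonicity of $\nabla f_\xi$ gives

$$\langle\nabla f_\xi(w),w\rangle+R\|\nabla f_\xi(w)\|\ge\langle\nabla f_\xi(w),w-x\rangle\ge\langle\nabla f_\xi(x),w\rangle-R\|\nabla f_\xi(x)\|.\tag{C.1}$$

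With $x=x^*$ this shows that every term of the score is nonnegative, so $p\ge1/m$.

A probe satisfies $\mathbb E\|w\|^2=16dR^2$ and $\mathbb E\|w-x^*\|^2\le17dR^2$. Smoothness of $F$ and Lemma C.1 give

$$\mathbb E\sigma\le L\,\mathbb E\bigl[\|w-x^*\|\|w\|\bigr]+\sqrt{2\pi d}\,LR\,\mathbb E\|w-x^*\|\le\bigl(4\sqrt{17}+\sqrt{34\pi}\bigr)dLR^2\le\sigma_0 .$$

Hence $\mathbb Ep\le2/m$. Unbiasedness follows by conditioning on the sample and the probes.

Now fix $x\in\mathcal C$ and $\xi$ with $\nabla f_\xi(x)\ne0$. The right-hand side of (C.1) is at least $R\|\nabla f_\xi(x)\|$ with probability $\mathbb P(\mathcal N(0,1)\ge\frac12)>\frac14$. By Hoeffding's inequality, $\sigma\ge R\|\nabla f_\xi(x)\|/8$ except with probability $e^{-k/32}\le1/m$. Since $1/p\le1+m/(1+\sigma/\sigma_0)$,

$$\mathbb E[1/p\mid\xi]\le2+\frac{8m\sigma_0}{R\|\nabla f_\xi(x)\|}.$$

Multiply by $\|\nabla f_\xi(x)\|^2$ and average over $\xi$. Then (F1), Lemma C.1 and $448\sqrt\pi\le800$ give the second-moment bound. ∎

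### C.2 The screened pass

> **Algorithm 2 (Parallel screening and serial SGD).** Put
> $$n=\Bigl\lfloor\frac{mK\lfloor N/2\rfloor}k\Bigr\rfloor .$$
> If $n=0$, return $x_0$. Otherwise put $\gamma=\min\{1/(4H_s),\,(R^2/(n\Gamma^2))^{1/3}\}$.
> 1. In the first $\lfloor N/2\rfloor$ rounds, the workers score labels $1,\dots,n$ with independent probes. Draw the coins $\chi_1,\dots,\chi_n$.
> 2. If $\sum_i\chi_i>KN/2$, return $x_0$.
> 3. Otherwise, one worker sets $X_1=0$ and computes $X_{i+1}=\Pi_{\mathcal C}(X_i-\gamma G_i(X_i))$, where $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. It makes a query only when $\chi_i=1$.
> 4. Return $\bar X=\frac1n\sum_{i=1}^nX_i$.

The probes are nonadaptive, so they can be divided among the workers. Step 3 makes at most $KN/2$ queries, which fit into the remaining rounds. The output always lies in $\mathcal C$.

**Proposition C.3 (Risk of the screened pass).** *For $N\ge2$, Algorithm 2 satisfies the bound of Theorem 4.1.*

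*Proof.* If $n=0$, then $T<3k$, and $F(x_0)\le LR^2/2\le2kH_sR^2/T$ suffices. Otherwise $n\ge T/(6k)$.

For the analysis, define the iterates $X_i$ whether or not step 2 stops the run. The point $X_i$ is independent of the sample, probes and coin of label $i$, so Lemma C.2 applies conditionally. Put $u=\frac1n\sum_i\mathbb EF(X_i)$. Expanding $\|X_{i+1}-x^*\|^2$, using convexity, summing over $i$ and applying Jensen's inequality to the square roots gives

$$2\gamma nu\le R^2+\gamma^2n\bigl(4H_su+\Gamma\sqrt u\bigr).$$

Since $4H_s\gamma\le1$ and $\gamma\Gamma\sqrt u\le\frac12u+\frac12\gamma^2\Gamma^2$,

$$\mathbb EF(\bar X)\le u\le\frac{2R^2}{\gamma n}+\gamma^2\Gamma^2\le\frac{8H_sR^2}n+3\Bigl(\frac{800m}n\Bigr)^{2/3}dLR^2 .$$

This has the required size, because $1/n\le6k/T$ and $m/n\le6k/(KN)$.

The count $\sum_i\chi_i$ is binomial with mean at most $2n/m\le KN/32$. By Chebyshev's inequality it exceeds $KN/2$ with probability at most $1/(KN)$. Step 2 therefore adds at most $LR^2/(KN)$ to the risk. ∎

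## D Proofs of the main results

*Proof of Theorem 3.1.* For $d\ge32$, average Proposition A.2 and (F2). For $d<32$ we have $L_d\le32\min\{L,H_s/T\}$, so (F2) suffices. The other two risks are at least $\mathfrak M_d^{\rm sg,quad}$ by (F1) and by inclusion of the instance classes. ∎

*Proof of Theorem 3.2.* Use whichever of Proposition B.3 and (F3) has the smaller guarantee. ∎

*Proof of Corollary 3.3.* When $L\ge H_s/K$,

$$\frac{L_d}{N^2}=\frac{H_s}T\min\Bigl\{\frac mN,\frac d{N^2}\Bigr\}.$$

Part 1 follows from Theorem 3.1. Part 2 follows from (F3) if $N\ge m$, and from Theorem 3.2 otherwise. ∎

*Proof of Theorem 4.1.* This is Proposition C.3. ∎

*Proof of Corollary 4.2.* The hypotheses give $L_d=H_s/K$ and $dL/(KN)^{2/3}\le H_s/T$. Apply Theorem 3.1, (F2) and Theorem 4.1. The bound $2304m$ follows by dividing the second inequality of (F3) by (F2). ∎

*Proof of Theorem 4.3.* The condition $N\ge N_0$ forces $N\ge4$. Run Proposition B.2 on distinct labels, which is valid by (F1). In the remaining $\lceil N/2\rceil\ge2$ rounds, run Algorithm 2 on unused labels in the coordinates $M^{1/2}(x-z)$.

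On the event (B.3), the transformed problem satisfies Assumption 3 with $(L,H_s,R^2)$ replaced by $(1,H_s/\tau,32\tau R^2)$. Here $1\le H_s/\tau$ because $\tau\le L$. Proposition C.3 bounds the conditional risk by

$$C\log(em)\,R^2\Bigl(\frac{d\tau}{(KN)^{2/3}}+\frac{H_s}T\Bigr),$$

and $\tau\le C\ell^4dH_s/T$.

Since $M\succeq\tau I$ always, the output is within distance $\sqrt{32}R$ of $z$, and hence within $8R$ of $x^*$. The failure of (B.3) therefore contributes at most $32LR^2/T^2$. ∎
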